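# Confidence Limits for Causal Direction Detection Rates That Attain the Black-Box Information Bound at High Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Causal Direction Detection Rate (CDDR) diagnostic uses $N$ observations to estimate the probability that a causal discovery method returns a given outcome on $n\le N$ observations. We determine, including the leading constant, how accurately this probability can be certified at high confidence when the data are i.i.d. and the method is treated as a black box. Our lower confidence limit uses the frequency with which the outcome recurs on several disjoint subsamples. It has finite-sample coverage for every method and every distribution. As the error level $\alpha$ tends to zero, it certifies that the rate exceeds $a$ from $(1+o(1))\log(1/\alpha)/I(a)$ observations, where $I(a)$ is a Kullback–Leibler information number of the method and the distribution. No valid black-box procedure improves this constant at any method or distribution. Both statements are uniform in $n$, the method and the distribution, provided that $a$ is bounded away from zero. The number of runs of the method is polynomial in $N/n$ and $1/\alpha$, with an exponent that depends on the desired accuracy and on the lower bound for $a$.

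## 1 Introduction

Functional causal discovery methods such as LiNGAM [1] orient a causal relation using assumptions that real data satisfy only approximately. A small sample may reveal neither the direction nor the violations, while a large one may reject both directions. Prakash, Xia and Erosheva [2] introduced the CDDR diagnostic to display this behavior. It plots the probability of each outcome of a method against the sample size $n$, estimating these probabilities by resampling. Their later work develops related tests and uses statistical power to choose the direction [3, 4].

To act on such a plot, one needs to know how far it can be trusted. The theorem in [2] keeps $n$ fixed and requires $N>Sn$, where $S$ is the number of subsamples, and its authors note that this may be unrealistic. The same difficulty arises when subsampling is used to find the sample size at which a model is rejected [5]. A satisfactory answer cannot assume the causal model, because the purpose of the diagnostic is to examine its failure. It should also apply to methods too complicated to analyze.

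Three lines of work bear on this problem. First, a rate estimated by subsampling without replacement is a U-statistic of order $n$. Confidence limits follow from Hoeffding's inequality [6] and from empirical Bernstein inequalities [7], and recent deviation bounds allow the order to grow [8, 9, 10]. These results control one estimator and do not identify the best possible confidence limit.

Second, Luo and Barber [11], building on Kim and Barber [12], study all black-box tests of an algorithm's risk. Theirs is the closest earlier work. Translated to our setting, their bound says that a level-$\alpha$ test that the rate $\theta$ exceeds $a$ has power at most essentially $\alpha(\theta/a)^{N/n}$. They nearly match it with a binomial test on disjoint batches when $\alpha$ is so small that success on every batch is still not significant.

Third, for $n=1$ the problem concerns a bounded mean. Its limits are then described by a minimal Kullback–Leibler divergence [13, 14], and efficient finite-sample intervals are available [15, 16].

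In this paper, we obtain the exact high-confidence answer uniformly in $n$, for rates bounded away from zero. Let $U_j$ be the frequency with which the method returns the outcome on every one of $j$ disjoint subsamples. The usual diagnostic, computed without replacement, is $U_1$. Since $U_j$ is unbiased for $\theta^j$, Markov's inequality turns these statistics into a confidence limit. Our main result is that this construction is optimal to leading order, at every method and distribution. One consequence is that the exponent in the bound of [11] is attained exactly when the Hájek projection of the method vanishes. Another is that the binomial test can require an unbounded factor more data than necessary.

Several ingredients have precedents. The statistic $U_2$ is used in stability selection [17] and in variance estimation [18]. For $n=1$, the $U_j$ are normalized elementary symmetric polynomials, which have been used to combine e-values [19]. We compute them by Rosenbluth sampling [20]. The proof uses the conditioning argument known as pinning [21, 22] and multi-marginal Sinkhorn scaling [23]. It is related in spirit to entropy estimates for matchings [24] and to approximate independence of permutation mixtures [25].

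Section 2 defines the limit and states its optimality. Section 3 evaluates the information number in two examples, and Section 4 discusses the scope of the result. The appendix contains complete proofs.

## 2 Methods

Section 2.1 introduces the problem and its information number, Section 2.2 the procedure, and Section 2.3 the main theorem.

### 2.1 Detection Rates and Their Information Number

Let $Z_1,\dots,Z_N$ be i.i.d. with an arbitrary law $P$ on $\mathcal Z=\mathbb R^d$. In bivariate causal discovery $Z_i=(X_i,Y_i)$, and $P$ may be nonlinear, Gaussian, confounded or cyclic. We write $Pf=\int f\,dP$. Fix $n\le N$ and $\alpha\in(0,1/8]$, and put
$$k=\lfloor N/n\rfloor,\qquad \rho=n/N,\qquad t=\log(1/\alpha).$$

A *method* is a measurable, possibly randomized map from $\mathcal Z^n$ to $[0,1]$. Typically it is the indicator of an outcome such as "$X$ causes $Y$" or "both directions are rejected". Let $\phi(z_1,\dots,z_n)$ be its mean output when the inputs are presented in random order, so that $\phi$ is symmetric. For a finite measure $\mu$, put $\theta(\mu)=\int\phi\,d\mu^n$. The *detection rate* is $\theta=\theta(P)$, denoted $p_n$ in [2]. We also put
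$$g(z)=\mathbb E\,\phi(z,Z_2,\dots,Z_n)-\theta,\qquad \sigma^2=Pg^2,\qquad s=n\sigma/\sqrt N .$$
Thus $s$ is the standard deviation of the Hájek projection $\rho\sum_{i\le N} g(Z_i)$.

Following [11, 12], a *black-box limit* $L'$ is a statistic computed from the data, auxiliary randomness and finitely many runs of the method. The inputs and random seeds of these runs may be chosen adaptively, and the inputs may be synthetic. The limit is *valid* if $\mathbb P(L'>\theta)\le\alpha$ for every method and every $P$.

For $f\ge0$ with $Pf\le1$, let $K(f)=-P\log f$, the Kullback–Leibler divergence $\mathrm{KL}(P\|fP)$. With both extrema taken over such $f$, define
$$I(a)=\inf\{K(f):\theta(fP)\le a\},\qquad w(x)=\sup\{\theta-\theta(fP):NK(f)\le x\}.\tag{1}$$
The missing mass $1-Pf$ represents a type of observation that has not been seen and on which the method would return zero.

### 2.2 The Replication Limit

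For $1\le j\le k$, let $U_j$ be the average of $\phi(Z_{B_1})\cdots\phi(Z_{B_j})$ over all disjoint index sets $B_1,\dots,B_j$ of size $n$, and let $U_0=1$. Then $\mathbb EU_j=\theta^j$. Algorithm 1 estimates these replication rates and combines them.

**Algorithm 1. Lower confidence limit for a detection rate.**

1. If $k\le\alpha^{-4}$, set $\mathcal J=\{1,\dots,k\}$. Otherwise:
   - Set aside two batches of $n\lceil\alpha k\rceil$ observations. In each, average the method over $k^2$ random subsamples, obtaining $u'$ and $u''$. Put $\hat s=|u'-u''|+1/k$.
   - Discard the batches, recompute $N$ and $k$, and set $\mathcal J=\{j\le k:\alpha^2\le j\hat s\le\alpha^{-2}\}$.
2. Repeat the following independently $S$ times, starting each time with all $N$ observations in a pool.
   - For $l=1,\dots,k$, run the method on $k$ independent random subsamples of the pool and let $b_l$ be the mean output. Remove one of these subsamples from the pool, chosen with probability proportional to its output (arbitrarily if $b_l=0$).
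   - Record $W_j=b_1\cdots b_j$ for each $j\le k$.
3. Let $\hat U_j$ be the mean of the $S$ values of $W_j$, and let $H=\sum_{j\in\mathcal J}1/j$. With $\sup\emptyset=0$, return
$$L=\sup\Big\{a>0:\ \sum_{j\in\mathcal J}\frac{\hat U_j}{j\,a^j}>\frac H\alpha\Big\}.$$

Every subsample consists of $n$ observations drawn without replacement, in random order. Step 1 serves only to ensure $H\le1+4t$. At $\alpha=0.05$ it sets no data aside unless $k>160{,}000$. The method is run at most $(S+2)k^2$ times.

### 2.3 Optimality of the Replication Limit

**Theorem 1.**

(i) *For every $S\ge1$, the limit $L$ is valid.*

*Moreover, for every $\varepsilon\in(0,1/2)$ there are $\alpha_0>0$ and $C<\infty$, depending only on $\varepsilon$, such that the following hold for all $\alpha\le\alpha_0$, all $n\le N$, every method, every $P$ and every $a\in[\varepsilon,1)$.*

(ii) *If $NI(a)\ge(1+\varepsilon)\log(1/\alpha)$ and $S\ge(k/\alpha)^C$, then $\mathbb P(L>a)\ge1-\varepsilon$.*

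(iii) *If $NI(a)\le(1-\varepsilon)\log(1/\alpha)$, then every valid black-box limit $L'$ satisfies $\mathbb P(L'>a)\le\varepsilon$.*

*Proof sketch.* Part (i) is Markov's inequality, and part (iii) is a change of measure. For part (ii), the problem defining $I(a)$ is convex in $\log f$, although the set of distributions with rate at most $a$ need not be convex. Its dual produces a law for a dependent block of $n$ observations, each of which has law $P$. We fill nearly the whole sample with independent blocks of this kind and shuffle it. An event that is very unlikely for the shuffled sample is also unlikely for an i.i.d. sample, uniformly in $n$. On the other hand, the likelihood ratio of the shuffled sample is a mixture of the statistics $U_j/a^j$, times a factor close to $e^{-NI(a)}$. The mixture must therefore be at least about $e^{NI(a)}$. The full proof is in Appendix A. ∎

**Corollary 1.** *For every $\varepsilon\in(0,1/2)$ there are $\alpha_0>0$ and $C<\infty$, depending only on $\varepsilon$, with the following property. If $\alpha\le\alpha_0$, $S\ge(k/\alpha)^C$ and $\theta\ge\varepsilon$, then for every valid black-box limit $L'$,*
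$$\mathbb P\big(\theta-L\le(1+\varepsilon)w(t)\big)\ge1-\varepsilon,\qquad \mathbb P\big(\theta-L'\ge(1-\varepsilon)w(t)\big)\ge1-\varepsilon .$$

The competitor $L'$ may be designed to perform well at the given method and distribution, as long as it remains valid at all others.

**Remark 1.** Lemma 4, together with the constant choice $f=e^{-t/N}$, gives
$$\max\big\{\theta(1-\alpha^{n/N}),\ s\sqrt{2t}-22\rho t\big\}\le w(t)\le s\sqrt{2t}+2\rho t .$$
So the optimal margin has the Gaussian form $s\sqrt{2t}$ when $s\gg\rho\sqrt t$. Corollary 1 also identifies it when these two bounds are far apart. The margin does not depend on $S$, whereas the intervals in [2] shrink as $S^{-1/2}$.

**Remark 2.** Applying Algorithm 1 to one minus the output gives an upper limit, with the same optimality when $\theta\le1-\varepsilon$. For a plot showing $R$ pairs of an outcome and a subsample size, using level $\alpha/(2R)$ for each limit gives a simultaneous confidence band. Our optimality statement concerns each limit at its own level.

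## 3 Examples

Let $0<a<\theta<1$, and write $\mathrm{kl}$ for the divergence between Bernoulli laws. By Stein's lemma, the binomial test on $k$ disjoint batches needs $N\sim nt/\mathrm{kl}(\theta\|a)$ observations as $\alpha\to0$.

### 3.1 Methods with No First-Order Sensitivity

A constant $f$ shows that $nI(a)\le\log(\theta/a)$, the exponent in the bound of [11]. Equality holds if and only if $g=0$ almost surely. Indeed, if $g=0$, then (5) below gives $\theta(fP)\ge\theta e^{-nK(f)}$. If $g\ne0$, then in (6) the choice $u=-rg$, for small $r>0$, does strictly better than $u=0$.

For instance, $g=0$ when the output depends only on the absolute value of a sum of fair signs, one computed from each observation. The binomial test then needs $\log(\theta/a)/\mathrm{kl}(\theta\|a)$ times as much data as Algorithm 1. This factor tends to infinity as $a\uparrow\theta$.

### 3.2 Rare Assumption Violations

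Suppose that a fraction $p$ of the population lies in a set $V$ that visibly violates the model, and that the method reports the hypothesized direction exactly when its input avoids $V$. Then $\theta=(1-p)^n$. By Jensen's inequality, the optimal $f$ is constant on $V$ and on its complement, so $I(a)=\mathrm{kl}(1-p\,\|\,a^{1/n})$. As $n\to\infty$ with $\theta$ fixed,
$$nI(a)\to\log\frac\theta a+\log\frac1\theta\cdot\log\frac{\log\theta}{\log a}.$$

**Table 1.** Observations needed as $\alpha\to0$, in units of $n\log(1/\alpha)$, to certify a rate above $0.5$ when the true rate is $0.6$.

| Method | Algorithm 1 | Binomial test |
|---|---|---|
| Section 3.1 | 5.5 | 49.7 |
| Section 3.2, large $n$ | 37.9 | 49.7 |

## 4 Discussion

At high confidence, the rates at which an outcome recurs on disjoint subsamples carry all the information that a black-box analysis can use about its detection rate, to leading order. The proof does not depend on the dimension of the data or the form of the method. It therefore also covers the detection rate of an edge in a multivariate graph, the power of a test, and the risk of a learning algorithm under a bounded loss.

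The result has several restrictions. Coverage holds for every $\alpha\le1/8$ and every $S$, but optimality is proved as $\alpha\to0$ and for rates bounded away from zero. The constants $\alpha_0$ and $C$ produced by the proof are far from practical values, and we report no simulations. The observations must be i.i.d., and an analysis that uses the internal form of a particular method may give a closer limit. Finally, a certified rate describes the behavior of the method. Concluding that the favored direction is the true one still requires causal assumptions.

# Appendix

## A Proof of Theorem 1

### A.1 Preliminary Results

In Lemmas 1 and 2, $\psi\ge0$ is a symmetric function on $\mathcal Z^n$ and $\psi_1(z)=\int\psi(z,\cdot)\,dP^{n-1}$. We assume $\|\psi\|_{L^4(P^n)}\le M$ and $\psi_1\le M$ almost surely. These lemmas give a linearization of the kind studied in [8, 9], in the one-sided form that we need for unbounded kernels.

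**Lemma 1.** *For probability laws $\mu$ on $\mathcal Z$ and $R$ on $\mathcal Z^n$ such that the divergences below are finite,*
$$R\psi\ge P^n\psi+n(\mu-P)\psi_1-10Mn\,\mathrm{KL}(\mu\|P)-3M\sqrt{\mathrm{KL}(R\|\mu^n)} .$$

*Proof.* Write $\mu=hP$, $\bar h=\min(h,2)$ and $\kappa=n\,\mathrm{KL}(\mu\|P)$. Both $(h-2)_+$ and $(\bar h-1)^2/3$ are at most $h\log h-h+1$. Hence
$$b:=nP(h-\bar h)\le\kappa,\qquad c:=nP(\bar h-1)^2\le3\kappa.$$
Under $P^n$, the variables $\xi_i=\bar h(z_i)-1$ have mean $-b/n$ and second moment $c/n$. If each $Y_i$ depends only on $z_1,\dots,z_i$, separating the martingale part from the drift gives
$$\Big\|\sum_i\xi_iY_{i-1}\Big\|_2\le(\sqrt c+b)\max_i\|Y_i\|_2 .\tag{2}$$
In particular, $\Xi=\sum_i\xi_i$ has $\|\Xi\|_2\le\sqrt c+b$. Also
$$P^n\psi+n(\mu-P)\psi_1\le P^n[\psi(1+\Xi)]+M\kappa .\tag{3}$$
If $\kappa\ge1/3$, the right side is at most $8M\kappa$, and the lemma follows from $R\psi\ge0$.

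Suppose $\kappa<1/3$, and let $\Pi_i=\prod_{l\le i}\bar h(z_l)$. Then $\|\Pi_i\|_2^2\le e^c\le e$. Apply (2) to $\Pi_i-1=\sum_{l\le i}\xi_l\Pi_{l-1}$ and then to $\Pi_n-1-\Xi=\sum_l\xi_l(\Pi_{l-1}-1)$. This gives
$$\|\Pi_n-1-\Xi\|_2\le\sqrt e\,(\sqrt c+b)^2\le9\kappa .$$
Let $q=dR/d\mu^n$. We have $\Pi_nP^n\le\mu^n$, $q\ge1-2|1-\sqrt q|$ and $\int(1-\sqrt q)^2d\mu^n\le\mathrm{KL}(R\|\mu^n)$. By Cauchy–Schwarz,
$$R\psi\ge P^n[\psi\Pi_nq]\ge P^n[\psi\Pi_n]-2\big(P^n[\psi^2\Pi_n]\big)^{1/2}\sqrt{\mathrm{KL}(R\|\mu^n)} .$$
Here $P^n[\psi^2\Pi_n]\le M^2\sqrt e$ and $P^n[\psi\Pi_n]\ge P^n[\psi(1+\Xi)]-9M\kappa$. Combining these bounds with (3) proves the lemma. ∎

**Lemma 2.** *Let $Q$ be an exchangeable law on $\mathcal Z^N$ with $\mathrm{KL}(Q\|P^N)\le D$, and let $Q_r$ be its marginal on $r$ coordinates. Then*
$$Q_n\psi\ge P^n\psi+n(Q_1-P)\psi_1-24M(1+D)/k .$$
*In particular,*
$$Q_n\phi\le\theta+s\sqrt{2D}+25(1+D)/k.\tag{4}$$

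*Proof.* Under $Q$, condition on the first $i$ coordinates. Let $\mu_i$ be the conditional law of the next coordinate and $R_i$ that of the next $n$. Put $d_i=\mathbb E\,\mathrm{KL}(\mu_i\|P)$. The chain rule gives $\sum_{i<N}d_i\le D$. By exchangeability $(\mu_i)$ is a martingale, so $d_i$ is nondecreasing by convexity. Every coordinate of $R_i$ has law $\mu_i$, and therefore
$$\mathbb E\,\mathrm{KL}(R_i\|\mu_i^n)=\sum_{r=0}^{n-1}(d_{i+r}-d_i).$$

We claim that some $i$ satisfies both $nd_i\le2D/k$ and $\mathbb E\,\mathrm{KL}(R_i\|\mu_i^n)\le6D/k^2$. If $k=1$, take $i=0$. Otherwise let $h=\lfloor k/2\rfloor\ge k/3$. Monotonicity gives $nd_{hn}\le nD/(N-hn)\le2D/k$. The last display is at most $n(d_{i+n}-d_i)$, and these quantities sum to at most $2D/k$ over $i=0,n,\dots,(h-1)n$. One of these $h$ indices has both properties.

Apply Lemma 1 to $(\mu_i,R_i)$ and take expectations. Since $\mathbb E\mu_i=Q_1$ and $\mathbb ER_i=Q_n$, the error is at most $M(20D+3\sqrt{6D})/k\le24M(1+D)/k$.

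For (4), take $\psi=1-\phi$ and $M=1$. We have $\mathrm{KL}(Q_1\|P)=d_0\le D/N$, and $\log Pe^{rg}\le r^2\sigma^2/(2(1-r))$ for $0<r<1$. The entropy inequality gives
$$Q_1g\le\inf_{0<r<1}\Big\{\frac{D}{Nr}+\frac{r\sigma^2}{2(1-r)}\Big\}=\frac DN+\sigma\sqrt{2D/N},$$
and (4) follows. ∎

The next lemma is the central step. It compares an i.i.d. sample with one made almost entirely of dependent blocks. The constants do not depend on the block size.

**Lemma 3.** *For all $M\ge1$ and $\eta,\gamma\in(0,1)$ there are $c>0$ and $k_0$ with the following property. Let $\nu$ be an exchangeable law on $\mathcal Z^n$ whose coordinates have law $P$ and whose density with respect to $P^n$ has $L^4$ norm at most $M$. If $k\ge k_0$, $m\le(1-\eta)k$, and $A\subset\mathcal Z^N$ is a permutation-invariant event with $P^N(A)\ge\gamma$, then*
$$(\nu^m\otimes P^{N-mn})(A)\ge c .$$

*Proof.* Let $q_i=(\nu^i\otimes P^{N-in})(A)$ and $y_i=1+\log(1/q_i)$. Fix $i<m$ with $q_i>0$. Condition $\nu^i\otimes P^{N-in}$ on $A$, and let $Q$ be the resulting law of the last $N-in$ coordinates. It is exchangeable, and its density with respect to $P^{N-in}$ is at most $1/q_i$.

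For $\psi=d\nu/dP^n$ we have $q_{i+1}/q_i=Q_n\psi$. Since $\psi_1=1$, the linear term in Lemma 2 vanishes. As $k-i\ge\eta k$, we obtain
$$q_{i+1}/q_i\ge1-\frac{24My_i}{\eta k}.$$
Whenever the subtracted term is at most $1/2$, this implies $y_{i+1}\le y_i(1+48M/(\eta k))$. Put $Y=(1+\log(1/\gamma))e^{48M/\eta}$ and $k_0=48MY/\eta$. By induction, $y_i\le y_0(1+48M/(\eta k))^i\le Y$ for all $i\le m$. Take $c=e^{-Y}$. ∎

**Lemma 4.** *Let $x>0$.*

(a) *If $Pf\le1$ and $NK(f)\le x$, then $\theta-\theta(fP)\le s\sqrt{2x}+2\rho x$.*

(b) *Some $f$ with $Pf=1$ and $NK(f)\le x$ satisfies $\theta-\theta(fP)\ge s\sqrt{2x}-22\rho x$.*

*Proof.* (a) We may assume $\theta>0$. Write $\ell=-\log f$ and $K=P\ell$. Each coordinate of the law $\beta=\phi P^n/\theta$ has $P$-density $1+g/\theta$. Jensen's inequality under $\beta$ gives
$$\theta(fP)\ge\theta\exp\big(-nK-nP[g\ell]/\theta\big)\ge\theta-nK-nP[g\ell].\tag{5}$$
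For $0<r<1$, the function $1-rg$ is a probability density. By Gibbs' inequality and Taylor's theorem,
$$P[(1-rg)\ell]\ge-P[(1-rg)\log(1-rg)]\ge-\frac{r^2\sigma^2}{2(1-r)} .$$
Optimizing over $r$ gives $P[g\ell]\le K+\sigma\sqrt{2K}$, which proves (a).

(b) If $\sigma=0$, take $f=1$. Otherwise put $v=\sqrt{2x/N}$, $r=v/(\sigma+v)$ and $f=1-rg$. Then $K(f)\le r^2\sigma^2/(2(1-r))\le v^2/2$ and $\mathrm{KL}(fP\|P)\le r^2\sigma^2\le v^2$. Lemma 1, with $\psi=1-\phi$, $\mu=fP$ and $R=\mu^n$, gives
$$\theta-\theta(fP)\ge nr\sigma^2-10nv^2\ge nv\sigma-11nv^2 .$$
This is the stated bound. ∎

We now turn to duality. Fix $a\in(0,1)$ and let $\mathcal U=\{u\in L^1(P):Pu=0,\ Pe^u<\infty\}$. For $\lambda\in[0,1]$ define
$$\psi_\lambda=1-\lambda+\frac{\lambda\phi}{a},\qquad F_\lambda(u)=\int\psi_\lambda\, e^{u(z_1)+\dots+u(z_n)}\,dP^n,\qquad G(\lambda)=\inf_{u\in\mathcal U}F_\lambda(u).$$
The function $G$ is concave, and $G(0)=1$ by Jensen's inequality.

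**Lemma 5.**

(a) *There is $\lambda_*\in[0,1]$ with*
$$G(\lambda_*)=\max_{\lambda\in[0,1]}G(\lambda)=\inf_{u\in\mathcal U}\max\{F_0(u),F_1(u)\}=e^{nI(a)}.\tag{6}$$

(b) *For $0<\lambda<\lambda_*$ there are a probability density $f$ with respect to $P$ and a number $\zeta\ge1$ such that $G(\lambda)=\zeta e^{nK(f)}$ and $\nu=\psi_\lambda\,(fP)^n/\zeta$ is a probability law whose coordinates have law $P$.*

*Proof.* (a) Every $f$ in (1) with $K=K(f)<\infty$ has the form $e^{u-K}$ with $u\in\mathcal U$. The constraints $Pf\le1$ and $\theta(fP)\le a$ say that $F_0(u)$ and $F_1(u)$ are at most $e^{nK}$. This proves the last equality.

Since $F_0$ and $F_1$ are convex, the set
$$\{(x,y):x>F_0(u),\ y>F_1(u)\text{ for some }u\in\mathcal U\}$$
is convex. It is also open, closed under increasing either coordinate, and does not contain $(e^{nI(a)},e^{nI(a)})$. A separating line has a normal of the form $(1-\lambda_*,\lambda_*)$ with $\lambda_*\in[0,1]$, so $G(\lambda_*)\ge e^{nI(a)}$. The reverse inequality holds for every $\lambda$, because $F_\lambda\le\max(F_0,F_1)$.

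(b) We first show that $F_\lambda$ attains its infimum. With $E_u=\exp(\tfrac12\sum_iu(z_i))$,
$$F_\lambda(u)+F_\lambda(u')-2F_\lambda\big(\tfrac{u+u'}2\big)=\int\psi_\lambda(E_u-E_{u'})^2\,dP^n .$$
Since $\psi_\lambda\ge1-\lambda>0$, along a minimizing sequence $u_r$ the functions $E_{u_r}$ converge in $L^2$. Their squares converge in $L^1$. Integrating out $n-1$ coordinates and using $Pe^{u_r}\ge1$, we see that $e^{u_r}$ converges in $L^1(P)$ to some $h$. Along a subsequence it converges almost surely.

Fatou's lemma applied to $e^{u_r}-u_r\ge0$ gives $P\log h\ge0$. As $\psi_\lambda$ is bounded, $\int\psi_\lambda\,d(hP)^n=G(\lambda)$. Hence $u=\log h-P\log h$ is a minimizer.

Put $f=e^u/Pe^u$ and $\zeta=F_\lambda(u)/F_0(u)$. Then $\nu$ is a probability law, $F_0(u)=e^{nK(f)}$ and $G(\lambda)=\zeta e^{nK(f)}$. Differentiating $F_\lambda(u+rv)$ at $r=0$, for bounded $v$ with $Pv=0$, shows that each coordinate of $\nu$ has law $P$. Finally,
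$$F_{\lambda_*}(u)\ge G(\lambda_*)\ge F_\lambda(u).$$
The affine function $\lambda'\mapsto F_{\lambda'}(u)$ is therefore nondecreasing, and $\zeta\ge1$. ∎

We will use two further facts. Multiplying $f$ by a constant shows that $0\le n(I(a)-I(a'))\le\log(a'/a)$ for $a<a'$. Thus $I$ is continuous, $I(\theta)=0$ and $nI(a)\le\log(1/a)$. Also, $\ell^2\le(2+b)(e^{-\ell}-1+\ell)$ whenever $\ell\le b$ and $b\ge0$. Hence
$$Pf\le1\text{ and }f\ge e^{-b}\quad\Longrightarrow\quad\operatorname{Var}_P(\log f)\le(2+b)K(f).\tag{7}$$

### A.2 Proof of Part (i)

Condition on the batches set aside in Step 1 of the algorithm, so that $\mathcal J$ is fixed. Consider a variant of Step 2 that always removes the first of the $k$ subsamples. Let $O_l$ be the output on that subsample, and let $\mathbb E^*$ denote expectation for the variant.

In the actual algorithm, $b_l$ times the probability of removing a given subsample equals its output divided by $k$. The $k$ subsamples are exchangeable. Hence, for every $\Psi\ge0$,
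$$\mathbb E[W_j\Psi(b_1,\dots,b_j)\mid Z]=\mathbb E^*[O_1\cdots O_j\,\Psi(b_1,\dots,b_j)\mid Z].\tag{8}$$
The variant removes uniformly random disjoint subsamples. Taking $\Psi=1$ gives $\mathbb E[W_j\mid Z]=U_j$, and so $\mathbb E\hat U_j=\theta^j$.

If $\theta=0$ or $\mathcal J$ is empty, then $L=0$ almost surely. Otherwise $\sum_{j\in\mathcal J}\hat U_j/(j\theta^j)$ has mean $H$, and it exceeds $H/\alpha$ whenever $L>\theta$. Markov's inequality completes the proof. ∎

### A.3 Proof of Part (ii)

Constants denoted by $C$ or $C_1$ depend only on $\varepsilon$. The symbol $o(1)$ denotes a quantity that tends to zero as $\alpha\to0$, uniformly in $n$, $N$, $a$, $P$ and the method. We take $\alpha$ small throughout.

**Step 1: the set of orders.** We claim that, with probability $1-o(1)$,
$$\mathcal J\supset\{j\le k:\ t^{-2}\le j(s+\rho)\le t^2\},\tag{9}$$
where $k,s,\rho$ refer to the data that remain. There is nothing to prove if no data are set aside. Otherwise at most a fraction $4\alpha$ is discarded, which changes $s+\rho$ by a factor of at most two. It therefore suffices to show, with the original $s$ and $\rho$, that
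$$\tfrac12\alpha^{3/2}(s+\rho)\le\hat s\le\alpha^{-3/2}(s+\rho)$$
with probability $1-o(1)$.

Let $k'=\lceil\alpha k\rceil$, so that $1/k'\le2\rho/\alpha$. In the Hoeffding decomposition, averaging over all subsamples of a batch multiplies the variance of the degree-$r$ part of $\phi$ by $\binom nr/\binom{nk'}r\le(k')^{-r}$. The Monte Carlo variance is at most $1/(4k^2)$. Thus $u'$ is within $1/k'$ in $L^2$ of
$$\theta+\frac1{k'}\sum_{i\in\text{batch}}g(Z_i),$$
and likewise for $u''$. The standard deviation $s'$ of this sum lies between $s$ and $s\sqrt{2/\alpha}$. Hence $\mathbb E\hat s\le6(s+\rho)/\alpha$, and Markov's inequality gives the upper bound.

If $s\le\alpha^{-3/2}\rho$, the lower bound follows from $\hat s\ge\rho$. Otherwise $1/k'\le2\sqrt\alpha\,s'$. By the Berry–Esseen theorem, $(u'-u'')/(\sqrt2s')$ is then within $o(1)$ of a standard normal variable in Kolmogorov distance. This gives the lower bound in the remaining case.

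From now on we condition on a set $\mathcal J$ satisfying (9), and all notation refers to the remaining data. We have $NI(a)\ge(1+\varepsilon/2)t$. Increasing $a$ only strengthens the conclusion, so by continuity of $I$ we may assume
$$\tau:=NI(a)=(1+\varepsilon/2)t.$$
Then $\Delta:=\theta-a>0$. Since $\tau\le2k\log(1/\varepsilon)$, the number $k$ tends to infinity as $\alpha\to0$.

**Step 2: the size of the multiplier.** Lemma 4(a) gives
$$\Delta\le s\sqrt{2\tau}+2\rho\tau.$$
For any probability density $f$ with $K(f)<\infty$, evaluating $F_{\lambda_*}$ at $\log f+K(f)$ gives
$$\rho\tau=\log G(\lambda_*)\le nK(f)+\lambda_*\big(\theta(fP)-a\big)/a .$$
The choice $f=1$ yields $\lambda_*\ge a\rho\tau$. The density in Lemma 4(b), with $x=4\tau$, satisfies $\theta(fP)-a\le-s\sqrt{2\tau}+90\rho\tau$. It yields $\lambda_*s\sqrt{2\tau}\le94\rho\tau$.

Set $J=e\lambda_*/(a\rho)$ and $J_0=a/\Delta$. The preceding bounds imply
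$$J\ge\tau,\quad Js\le C\sqrt\tau,\quad J\rho\le C,\quad J\Delta\le C\tau,\quad J_0(s+\rho)\ge\frac{\varepsilon}{2\tau}.\tag{10}$$
By (9), $\mathcal J$ contains every integer $j\le k$ with $J_0\le j\le J$.

**Step 3: the exact replication rates.** Put
$$\delta=\frac{\varepsilon}{30},\qquad B=\frac1{\delta\varepsilon},\qquad\eta=\frac{\delta}{4B^3},\qquad m=\lfloor(1-\eta)k\rfloor,$$
and let $\Lambda=[(1-2\delta)\lambda_*,(1-\delta)\lambda_*]$. For large $k$ we have $\eta N\le N-mn\le2\eta N$. Write $\pi_\lambda(j)=\binom mj\lambda^j(1-\lambda)^{m-j}$, and define
$$V_\lambda=\sum_{j=0}^m\pi_\lambda(j)\frac{U_j}{a^j}.$$
Expanding the product shows that $V_\lambda$ is the average of $\prod_{l\le m}\psi_\lambda(Z_{B_l})$ over disjoint index sets $B_1,\dots,B_m$ of size $n$. We prove that, uniformly in $\lambda\in\Lambda$,
$$\mathbb P\big(\log V_\lambda\ge(1-6\delta)\tau\big)=1-o(1).\tag{11}$$

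Take $f,\zeta,\nu$ from Lemma 5(b), and write $K=K(f)$. Since $\zeta\ge1$, (6) gives $K\le I(a)$. Hence $NK\le\tau$ and $nK\le\log(1/\varepsilon)$. The condition on the coordinates of $\nu$ reads
$$f(z)\int\psi_\lambda(z,\cdot)\,d(fP)^{n-1}=\zeta.$$
Both $\psi_\lambda$ and $\zeta$ lie in $[\delta,1/\varepsilon]$, so $1/B\le f\le B$. Since $K=P(f-1-\log f)$ and $Pf=1$, we obtain
$$P(f-1)^2\le2B^2K,\qquad Pf^4\le1+12B^4K,\qquad P(1/f)\le1+2B^3K .$$
The first two bounds follow from Taylor's theorem, and the third from $P(1/f)=1+P[(f-1)^2/f]$. Therefore
$$\|d\nu/dP^n\|_4\le\varepsilon^{-1}e^{3B^4nK}\le C.$$

Consider the permutation-invariant event
$$A=\Big\{V_\lambda\,\zeta^{-m}\prod_{i\le N}f(Z_i)<e^{-2\delta\tau}\Big\}.$$
The left side of the defining inequality is the density of $\nu^m\otimes(fP)^{N-mn}$ with respect to $P^N$, averaged over permutations of the coordinates. That law therefore gives $A$ probability at most $e^{-2\delta\tau}$. By Cauchy–Schwarz,
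$$\big[(\nu^m\otimes P^{N-mn})(A)\big]^2\le e^{-2\delta\tau}\,[P(1/f)]^{N-mn}\le e^{-2\delta\tau+4B^3\eta\tau}=e^{-\delta\tau}.$$
Lemma 3 now gives $P^N(A)=o(1)$.

By (7) and Chebyshev's inequality, $-\sum_i\log f(Z_i)\ge NK-\delta\tau$ with probability $1-o(1)$. When this holds and $A$ fails,
$$\log V_\lambda\ge m\log\zeta+NK-3\delta\tau\ge m\log G(\lambda)-3\delta\tau .$$
Concavity of $\log G$ on $[0,\lambda_*]$ gives $\log G(\lambda)\ge(1-2\delta)nI(a)$. Also $mn\ge(1-2\eta)N\ge(1-\delta)N$. This proves (11).

**Step 4: the Monte Carlo error.** We prove that, if $S\ge(k/\alpha)^C$ for a large enough $C$,
$$\mathbb E|\hat U_j-U_j|\le5a^j\qquad\text{for }1\le j\le\min(J,m).\tag{12}$$
By (4), (10) and $\theta\ge\varepsilon$, there is $C_1$ with the following property. If $\eta N\le N'\le N$ and $Q$ is exchangeable on $\mathcal Z^{N'}$ with $\mathrm{KL}(Q\|P^{N'})\le D$, then
$$Q_n\phi\le\theta\big(1+C_1(\tau+D)/J\big).\tag{13}$$
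Put $v=1+J\Delta/a\le C\tau$ and $y=e^{2C_1}(\tau+v+\log k)$.

Let $\widetilde{\mathbb P}$ be the joint law of the data and the variant in (8), weighted by $O_1\cdots O_j/\theta^j$. Under $\widetilde{\mathbb P}$, the first $j$ removed subsamples are i.i.d. with law $\beta=\phi P^n/\theta$. The other observations are independent of them and i.i.d. with law $P$. For $l\le j$, the pool at stage $l$ therefore has $N'=N-(l-1)n$ points and, up to order, law $\beta^{j-l+1}\otimes P^{N-jn}$.

Let $\bar\phi_l$ be the average of $\phi$ over all subsamples of this pool. Let $A_l\subset\mathcal Z^{N'}$ be the event
$$\bar\phi_l>\theta\big(1+C_1(\tau+y)/J\big),$$
and put $q_i=(\beta^i\otimes P^{N'-in})(A_l)$. We have $q_0\le e^{-y}$, since otherwise $P^{N'}(\cdot\mid A_l)$ would contradict (13).

If some $q_i$ is zero, so are the later ones. Otherwise, as in Lemma 3, $q_{i+1}/q_i=Q_n\phi/\theta$ for an exchangeable $Q$ with divergence at most $\log(1/q_i)$. For $i\le j-l$, (13) gives
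$$\tau+\log(1/q_{i+1})\ge(1-C_1/J)\big(\tau+\log(1/q_i)\big).$$
There are at most $J$ steps, and $J\ge\tau\ge2C_1$, so the total factor is at least $e^{-2C_1}$. Hence $\widetilde{\mathbb P}(A_l)\le e^{-v}/k$.

Given the data and the removed subsamples, the outputs on the other subsamples are independent under $\widetilde{\mathbb P}$, with mean $\bar\phi_l$ at stage $l$. Hoeffding's inequality gives $\sum_{l\le j}(b_l-\bar\phi_l)\le1+v$, except with probability $e^{-v}$. So, with $\widetilde{\mathbb P}$-probability at least $1-2e^{-v}$,
$$\log\frac{b_1\cdots b_j}{\theta^j}\le\sum_{l\le j}\frac{b_l-\theta}\theta\le C_1(\tau+y)+\frac{1+v}\varepsilon=:\log T .$$
By (8), this means $\mathbb E[W_j\mathbf 1\{W_j>T\theta^j\}]\le2e^{-v}\theta^j$. Also $\mathbb E[W_j^2\mathbf 1\{W_j\le T\theta^j\}]\le T\theta^{2j}$. The $S$ repetitions are independent given the data, so
$$\mathbb E|\hat U_j-U_j|\le\theta^j\big(4e^{-v}+\sqrt{T/S}\big).$$
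We have $Te^{2v}\le(k/\alpha)^C\le S$ and $(\theta/a)^j\le e^{J\Delta/a}\le e^v$. This proves (12).

**Step 5: conclusion.** For $\lambda\in\Lambda$, let
$$\hat V_\lambda=\sum_{J_0\le j\le\min(J,m)}\pi_\lambda(j)\frac{\hat U_j}{a^j}.$$
The terms of $V_\lambda$ with $j<J_0$ have total expectation at most $(\theta/a)^{J_0}\le e$. Those with $j>J$ sum to at most $e^{-J}(1+e\lambda/a)^m\le1$. Together with (12), this gives $\mathbb E|V_\lambda-\hat V_\lambda|\le9$. By (11), $\hat V_\lambda\ge\frac12e^{(1-6\delta)\tau}$ with probability $1-o(1)$, uniformly in $\lambda\in\Lambda$.

The interval $\Lambda$ has measure at least $\delta$ under $d\lambda/\lambda$. By Fubini's theorem and Markov's inequality, with probability $1-o(1)$ the last bound holds on a set of measure at least $\delta/2$. Since $\int_0^1\pi_\lambda(j)\,d\lambda/\lambda=1/j$, we then have
$$\sum_{j\in\mathcal J}\frac{\hat U_j}{j\,a^j}\ge\int_\Lambda\hat V_\lambda\frac{d\lambda}\lambda\ge\frac\delta4e^{(1-6\delta)\tau}\ge\frac\delta4e^{(1+\varepsilon/4)t}>(1+4t)e^t\ge\frac H\alpha .$$
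The left side is continuous in $a$, so $L>a$ with probability $1-o(1)$. ∎

### A.4 Proof of Part (iii)

Choose $f$ with $Pf\le1$, $\theta(fP)\le a$ and $NK(f)\le(1-3\varepsilon/4)t$. We first modify $f$ so that it is bounded away from zero. Put
$$\gamma=\varepsilon^2/4,\qquad c=P(\gamma-f)_+,\qquad f'=e^{-c/a}\max(f,\gamma).$$
On $\{f<\gamma\}$ we have $f-1-\log f\ge1$. Hence $P(f<\gamma)\le K(f)$ and $c\le\gamma\min(1,K(f))$. It follows that $Pf'\le1$, $f'\ge\gamma/e$ and
$$NK(f')\le(1+\varepsilon/4)NK(f)\le(1-\varepsilon/2)t.$$
Adding mass $c$ to $fP$ raises the mass of its $n$th power by at most $(1+c)^n-1$. Therefore
$$\theta(f'P)\le e^{-nc/a}(a+e^{nc}-1)\le a .$$

We now modify the method at an unqueried point, as in [11, 12]. Under $P$ and the given method, only countably many points of $\mathcal Z$ have positive probability of occurring in the data or among the inputs used by $L'$. Choose any other point $z_*$. Let the modified method return zero if $z_*$ is among its inputs, and agree with the original method otherwise. Let $P'$ be $f'P$ plus a mass $1-Pf'$ at $z_*$.

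The modified method has rate $\theta(f'P)\le a$ under $P'$. On data drawn from $P$, the limit $L'$ almost surely behaves identically for the two methods. Validity at the modified method and $P'$ therefore gives
$$\mathbb E\Big[\mathbf 1\{L'>a\}\prod_{i\le N}f'(Z_i)\Big]\le\alpha ,$$
where the expectation refers to $P$ and the original method. By (7) and Chebyshev's inequality,
$$\mathbb P(L'>a)\le\alpha e^{(1-\varepsilon/4)t}+\mathbb P\Big(-\sum_i\log f'(Z_i)>(1-\varepsilon/4)t\Big)\le\alpha^{\varepsilon/4}+\frac Ct .$$
This is at most $\varepsilon$ for small $\alpha$. ∎

## B Proof of Corollary 1

If $Pf_0\le1$ and $Pf_1\le1$, then $f=f_0^{1-r}f_1^r$ satisfies $Pf\le1$ for $0<r<1$. The divergence $K(f)$ is affine in $r$, and the arithmetic–geometric mean inequality gives
$$\theta(fP)\le(1-r)\theta(f_0P)+r\theta(f_1P).$$
Hence $w$ is concave. Also $w(0)=0$ and $0<w(t)\le\theta$. We apply Theorem 1 with $\varepsilon^2/4$ in place of $\varepsilon$.

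For the first claim, put $a=\theta-(1+\varepsilon/2)w(t)$. If $a<\varepsilon\theta/4$, then $\theta-L\le\theta\le(1+\varepsilon)w(t)$ always. Otherwise $a\ge\varepsilon^2/4$, and concavity gives $w((1+\varepsilon/4)t)<\theta-a$. Thus $NI(a)\ge(1+\varepsilon/4)t$, and part (ii) applies.

For the second claim, put $a=\theta-(1-\varepsilon)w(t)\ge\varepsilon^2$. Concavity gives $w((1-\varepsilon/2)t)>\theta-a$. Thus $NI(a)\le(1-\varepsilon/2)t$, and part (iii) applies. ∎
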